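# The Exact State Exponent for Outlier Detection by One-Layer Linear Attention with Narrow Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Yuan and Zhou explained the advantage of softmax over linear attention through a task in which one score stands above a window of background scores. They showed that linear attention fails for prescribed weights. We determine how large it must be when all weights and feature maps are free.

Take $n$ queries and $n$ keys in the unit ball of $\mathbb R^d$, with $\omega(\log n)\le d\le \mathrm{poly}(n)$, and fix $-1\le a<0<b<\rho\le1$. All query–key inner products lie in $[a,b]$, except possibly one that is at least $\rho$. One softmax head with a sink key detects this outlier. Consider one layer of linear cross-attention followed by a constant-depth ReLU readout of width $n^{o(1)}$. We prove that the least state size with which it succeeds on every input is
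$$d\cdot n^{\kappa+o(1)},$$
where $2/\kappa$ is the probability that planar Brownian motion started at $\rho$ reaches the unit circle before the segment $[a,b]$.

The result holds at unlimited precision. It allows either positional encodings with a common normalizer, or separately normalized heads of total output width $n^{o(1)}$ without key positions. For $a^2\le b$ it also holds for the single-head self-attention architecture of Deng et al., with arbitrary feature maps and positive normalizers. The exponent $\kappa$ is at least $2$ and can be arbitrarily large.

## 1 Introduction

Softmax attention compares every query with every key, which takes time quadratic in the context length. Linear attention [KVPF20, CLD+21] adds up features of the keys in one state vector, and each query then reads that vector. This saves work only if the state is small.

Deng, Song, Yuan and Zhou [DSYZ23] proposed outlier detection as a reason why softmax performs better. In their basic example, background scores lie in $[\log n,1.4\log n]$, and one score may equal $4\log n$. Softmax gives the outlier constant weight, while their linear attention gives it weight $O(1/n)$. Their theorems fix the weights of the linear network, and other weights can succeed. For instance, uniform attention separates their two self-attention datasets by averaging the first column. We therefore ask:

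> *How large must the state of linear attention be to detect one score above a background window, if its weights and feature maps are chosen as well as possible?*

The answer is governed by a ratio of elliptic integrals. For $-1\le a<0<b<\rho\le1$, put
$$I(y):=\int_b^y\frac{dx}{\sqrt{(x-a)(x-b)(1-ax)(1-bx)}},\qquad \kappa=\kappa(a,b,\rho):=\frac{2I(1)}{I(\rho)}\ge2. \tag{1}$$

### 1.1 Our Result

An input consists of $n$ queries and $n$ keys in the unit ball of $\mathbb R^d$. It belongs to $\mathcal D_0$ if all query–key inner products lie in $[a,b]$. It belongs to $\mathcal D_1$ if one is at least $\rho$ and the others lie in $[a,b]$. Throughout, $a,b,\rho$ are fixed and $\omega(\log n)\le d\le\mathrm{poly}(n)$, which includes the range of $d$ in [DSYZ23]. One softmax head with a sink key and one ReLU unit classifies all these inputs.

**Theorem 1.1** (Self-attention, informal version of Theorem 7.1)**.** *Let $a^2\le b$. Consider one linear self-attention head with arbitrary feature maps, positive normalizers and no positional encoding, followed by a sum of $n^{o(1)}$ ReLU units per token. The least state size that classifies all of $\mathcal D_0\cup\mathcal D_1$ is $d\cdot n^{\kappa+o(1)}$.*

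**Theorem 1.2** (Cross-attention, informal version of Theorem 7.1)**.** *Consider one linear cross-attention layer with arbitrary feature maps, followed by a constant-depth ReLU readout of width $n^{o(1)}$ at each query. Allow either*

- *positional encodings and a common normalizer, or*
- *separately normalized heads of total output width $n^{o(1)}$, without key positions.*

*The least state size that classifies all of $\mathcal D_0\cup\mathcal D_1$ is $d\cdot n^{\kappa+o(1)}$.*

The keys themselves occupy only $nd$ numbers. The state must be larger than this by a factor $n^{\kappa-1-o(1)}$. Two cases show the size of the exponent (Corollary 7.2).

- If the background is only bounded above, so that $a=-1$, then
$$\kappa=\frac{\pi}{2\arctan\sqrt{(\rho-b)/(1-\rho b)}}.$$
- Take scores $(1.2+B\langle q,k\rangle)\log n$, with the window $[\log n,1.4\log n]$ and outlier threshold $4\log n$ of [DSYZ23]. Then $\kappa\approx0.6\log(10B)$. It equals $2$ at $B=2.8$, exceeds $3$ at $B=16$, and exceeds $4$ at $B=80$. So the cost of linear attention grows with the token norms even when the window and the threshold stay fixed.

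The lower bounds have two steps. First, a correct network must contain a low-rank kernel that is $n^{1-o(1)}$ times larger on many outliers than on the background. Second, the mean of such a kernel over pairs of correlation $z$ is a polynomial in $z$, and the rank bounds this polynomial on the complex unit disk. Harmonic measure then limits its growth between $[a,b]$ and $\rho$. A nearly extremal function gives the matching construction.

## 2 Related Work

Song, Xu and Yin [SXY23] carried the approach of [DSYZ23] over to polynomial attention. Communication arguments bound the state of finite-precision recurrent models [AEZ+24, JBKM24], but cannot give bounds above the size of the input.

Three recent lower bounds are closest to ours.

- Opazo [Opa26] proves that computing exact minimum inner products of Boolean tokens needs feature rank exponential in $d$. That task has no constant relative gap. The rank bounds concern nonnegative kernels with affine or fixed-degree polynomial readouts, and allow any value width. The idea of using repeated tokens to force a kernel to prefer one key appears there. We treat a constant gap, signed kernels and ReLU readouts, and find the exact exponent of the state size.
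- Garg, Kleinberg and Peng [GKP26] show that linear decoding of $n$-sparse vectors needs dimension nearly quadratic in $n$. They use Alon's bound for perturbed identity matrices [Alo09]. This corresponds to our endpoint $\rho=1$, where $\kappa=2$.
- Jayaram, Lin, Mirrokni and Woodruff [JLMW26] show that approximating a maximum of $n$ inner products to within $\epsilon$ by one inner product needs dimension $n^{\Omega(\epsilon^{-2+\delta})}$, for every fixed $\delta>0$. Detection is an easier problem, and their bound does not apply to it.

Valiant [Val15] amplified correlations using tensor powers and Chebyshev polynomials; see also [APRS16]. For the window $[-b,b]$, sampled tensor powers give the exponent $2\log(1/b)/\log(\rho/b)$. Karppa, Kaski, Kohonen and Ó Catháin [KKKO16] bound the dimension of amplifiers that imitate tensor powers, up to a constant factor in the exponent. Theorem 5.2 and Lemma 6.2 give the optimal exponent among all kernels.

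We borrow several techniques. Bounding an averaged matrix through its trace norm or its diagonal Fourier coefficients follows [Raz03, Kla07]. Entrywise powering is from [Alo09], and passing from factorization norms to rank is as in [LS09]. The two-constants theorem [Ran95] and Chebyshev polynomials composed with the map from a disk to an ellipse [Neh52] are classical. See [BEK99] for related estimates on polynomials with bounded coefficients. Appendix B is in the spirit of plank theorems [Bal91].

**Roadmap.** Section 3 defines the networks and the datasets. Section 4 studies the exponent, and Section 5 proves the rank bound. Section 6 constructs the classifiers. Section 7 proves the main theorem, using reductions from networks to kernels that are given in Appendices A and B.

## 3 Preliminary

**Notations.** Logarithms are natural, $\phi(z):=\max\{z,0\}$, and $n$ is sufficiently large. Let $\mathcal C:=\{\pm d^{-1/2}\}^d$. A vector is *$z$-correlated* with $q\in\mathcal C$ if it is obtained by flipping each sign of $q$ independently with probability $(1-z)/2$. Under $\Pr_z$ and $\mathbb E_z$, the vector $q$ is uniform in $\mathcal C$ and $k$ is $z$-correlated with it. This law is symmetric in $q$ and $k$. A *kernel* is a real matrix indexed by $\mathcal C\times\mathcal C$.

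### 3.1 Tools

**Fact 3.1** (Hoeffding)**.** *An average of $d$ independent $\pm1$ variables differs from its mean by at least $\gamma$ with probability at most $2e^{-\gamma^2d/2}$.*

**Fact 3.2** (Johnson–Lindenstrauss [JL84])**.** *Given $M$ vectors of squared norm at most $W\ge1$ in a Hilbert space, some linear map to dimension $O(W^2\log M)$ preserves their inner products to within $1/2$.*

**Fact 3.3.** *Every finite family of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$.*

Fact 3.3 follows from Cramer's rule, applied to a basis of maximum volume.

### 3.2 Definitions of Functions

All maps below are arbitrary, and arithmetic is exact. We call $s$ the *state size*.

**Definition 3.4** (Linear self-attention)**.** The tokens are $x_j=(q_j,k_j)$. Given $\psi(x),w(x)\in\mathbb R^s$, $U(x)\in\mathbb R^{t\times s}$, $y_1,\dots,y_m\in\mathbb R^t$ and $\tau\in\mathbb R$, let
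$$S:=\sum_{j=1}^n\psi(x_j),\qquad \mathsf{Att}_i:=\frac{U(x_i)S}{\langle w(x_i),S\rangle},\qquad F_{\rm lin}:=\sum_{i=1}^n\sum_{l=1}^m\phi(\langle \mathsf{Att}_i,y_l\rangle-\tau).$$
The denominators must be positive on the datasets.

A usual head with $r$ features and values in $\mathbb R^t$ has $s=r(t+1)$. The network of [DSYZ23] is the case $r=t=d$.

**Definition 3.5** (Linear cross-attention)**.** Let $F_{\rm lin}:=\sum_{i=1}^n\phi(g_{i,q_i}(\mathsf{Att}_i))$. Here $g_{i,q_i}:\mathbb R^t\to\mathbb R$ is a ReLU network with $L$ hidden layers of width $m$, whose weights may depend on $(i,q_i)$. There are two types.

- **Positional type.** $S:=\sum_j\psi(j,k_j)\in\mathbb R^s$ and $\mathsf{Att}_i:=U(i,q_i)S/\langle w(i,q_i),S\rangle$, with $t$ unrestricted.
- **Multi-head type.** $S:=\sum_j\psi(k_j)\in\mathbb R^s$ and $(\mathsf{Att}_i)_h:=\langle U_h(i,q_i),S\rangle/\langle w_h(i,q_i),S\rangle$ for $h\in[t]$, with $t\le m$.

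The denominators must be nonzero on the datasets.

Since $\psi$ may have a constant coordinate, the positional type includes any number of unnormalized heads. For the same reason, all three models can implement a fixed sink key.

### 3.3 Definition of Datasets for Binary Classification

**Definition 3.6.** An input is a list $q_1,\dots,q_n,k_1,\dots,k_n$ in the unit ball of $\mathbb R^d$.

- It lies in $\mathcal D_0$ if $\langle q_i,k_j\rangle\in[a,b]$ for all $(i,j)$.
- It lies in $\mathcal D_1$ if $\langle q_i,k_j\rangle\ge\rho$ for one pair $(i,j)$, and $\langle q_i,k_j\rangle\in[a,b]$ for all other pairs.

A network $F$ is *correct* if $F=0$ on all of $\mathcal D_0$ and $F>0$ on all of $\mathcal D_1$.

## 4 Property of the Exponent

The substitution $x=b+(y-b)v^2$ removes the singularity in (1). Hence $\kappa$ is continuous in $(a,b,\rho)$, including at $a=-1$.

**Lemma 4.1.** *Let $a>-1$. Then the following hold.*

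- **Part 1.** *Let $Q$ be a polynomial with $|Q|\le1$ on $[a,b]$ and $|Q|\le M$ on the unit circle. Then $|Q(\rho)|\le M^{2/\kappa}$.*
- **Part 2.** *There is $\lambda_0>0$ such that, for each positive integer multiple $\lambda$ of $\lambda_0$, some function $G$ holomorphic in the unit disk, with real Taylor coefficients, satisfies*
$$|G|\le e^{\lambda I(1)}\text{ in the disk},\qquad |G|\le1\text{ on }[a,b],\qquad G\ge\tfrac12e^{\lambda I(\rho)}\text{ on }[\rho,1).$$

*Proof.* Let $\Delta(z):=(z-a)(z-b)(1-az)(1-bz)$. Its only zeros in the closed disk are $a$ and $b$. On the closed upper half-disk, choose the continuous branch of $\sqrt\Delta$ that is positive on $(b,1]$. Then $I(z)=\int_b^z d\zeta/\sqrt{\Delta(\zeta)}$ is continuous there and holomorphic inside.

Put $H:=\int_a^b|\Delta|^{-1/2}dx$. The sign of $\Delta$ on the real axis shows that:

- $I$ is real on $[b,1]$;
- $I$ is purely imaginary on $[a,b]$, with $I(a)=\pm \mathrm iH$;
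- $I-I(a)$ is real on $[-1,a]$.

For $|z|=1$ we have $\Delta(z)=z^2|1-az|^2|1-bz|^2$. So $dz/\sqrt\Delta$ is purely imaginary along the semicircle, and $\operatorname{Re}I=I(1)$ there.

**Proof of Part 1.** Define $u:=\operatorname{Re}I/I(1)$ on the upper half-disk, and extend it by $u(\bar z)=u(z)$. By Schwarz reflection across $(-1,a)$ and $(b,1)$, it is harmonic in the disk minus $[a,b]$. It is continuous on the closed disk, equals $0$ on $[a,b]$, and equals $1$ on the circle. Thus $u$ is the harmonic measure of the circle, and $u(\rho)=2/\kappa$ is the Brownian probability in the abstract.

The function $\log|Q|-u\log M$ is subharmonic in the slit disk and at most $0$ on its boundary. By the maximum principle it is at most $0$ at $\rho$.

**Proof of Part 2.** Take $\lambda_0:=\pi/H$ and $G:=\cosh(\lambda I)$. Since $\lambda H\in\pi\mathbb Z$, the three properties above make $G$ real on $[-1,1]$. So $G$ extends by reflection to the whole disk. On the circle, $|G|\le e^{\lambda I(1)}$, and the maximum principle gives the first bound. On $[a,b]$, the function $G$ is the cosine of a real number. The last bound holds because $I$ increases on $[b,1]$. ∎

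## 5 Property of Low-Rank Kernels

A classifier puts no bound on its kernel at inner products between $b$ and $\rho$. The next proof therefore begins by showing that a low-rank kernel becomes bounded after few rows and columns are removed.

**Lemma 5.1.** *Let $a>-1$, $R\ge1$, $\Lambda>0$ and $\beta\in(0,1]$. Suppose that*

- *$K$ is a nonnegative kernel of rank at most $R$;*
- *$\Pr_z[K>1]\le\delta:=\beta^2/(20R^2)$ for every $z\in[a,b]$;*
- *$\Pr_\rho[K\ge\Lambda]\ge\beta$.*

*Then $\beta\Lambda\le4R^{1/\kappa}$.*

*Proof.* Draw $T:=\lceil4R/\beta\rceil$ independent uniform columns. Call a row *bad* if it exceeds $1$ in some sampled column. Call a column *bad* if it is not a combination of at most $R$ sampled columns with coefficients in $[-1,1]$.

Under $\Pr_0$ the row and the column are independent, and $0\in[a,b]$. So the expected fraction of bad rows is at most $T\delta\le\beta/4$.

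Among any $T+1$ columns, Fact 3.3 shows that all but at most $R$ are such combinations of the others. By exchangeability, the expected fraction of bad columns is at most $R/(T+1)\le\beta/4$.

Fix a sample for which the two fractions sum to at most $\beta/2$. Let $K'$ be $K$ with its bad rows and columns set to zero. Then
$$\operatorname{rank}K'\le R,\qquad 0\le K'\le\min\{K,R\},\qquad \Pr\nolimits_\rho[K'\ge\Lambda]\ge\beta/2.$$
The last bound uses that both marginals of $\Pr_\rho$ are uniform.

Expand $K'(q,k)=\sum_{A,A'\subseteq[d]}\widehat K_{A,A'}\chi_A(q)\chi_{A'}(k)$ in the Walsh characters of the cube. The matrix $\widehat K$ has rank at most $R$. Also
$$Q(z):=\mathbb E_zK'=\sum_A\widehat K_{A,A}\,z^{|A|}$$
is a polynomial. For complex $z$ with $|z|\le1$,
$$|Q(z)|\le\|\widehat K\|_*\le\sqrt R\,\|\widehat K\|_F=\sqrt{R\,\mathbb E_0[K'^2]}\le\sqrt{R(1+R^2\delta)}\le2\sqrt R,$$
where the first step bounds the absolute sum of the diagonal by the trace norm, the second is Cauchy–Schwarz, and the third is Parseval's identity.

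On $[a,b]$ we have $0\le Q\le1+R\delta\le2$. Part 1 of Lemma 4.1, applied to $Q/2$, gives $\beta\Lambda/2\le Q(\rho)\le2R^{1/\kappa}$. ∎

**Theorem 5.2.** *Let $a>-1$, and fix $c,C>0$. Suppose that a kernel $E$ satisfies*

- *$\Pr_z[|E|>1]\le e^{-cd}$ for every $z\in[a,b]$;*
- *$\Pr_\rho[|E|\ge N]\ge n^{-C}$, where $N\ge n^{1-o(1)}$.*

*Then $\operatorname{rank}E\ge d\cdot n^{\kappa-o(1)}$.*

*Proof.* Let $r:=\operatorname{rank}E$. We may assume $r\le dn^\kappa\le n^{C'}$ for a constant $C'$. Let $p$ be the largest even integer with $n^{C'p}\le e^{cd/3}$. Then $p=\Theta(d/\log n)$, which tends to infinity.

The entrywise $p$-th power of $E$ is nonnegative and has rank at most
$$R:=\binom{r+p-1}{p}\le\min\Big\{r^p,\ \Big(\frac{e(r+p)}p\Big)^p\Big\}.$$
Since $R\le e^{cd/3}$ and $d=\omega(\log n)$, we have $e^{-cd}\le n^{-2C}/(20R^2)$. Lemma 5.1 gives $n^{-C}N^p\le4R^{1/\kappa}$. Raising this to the power $\kappa/p$ yields
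$$r+p\ge\frac pe\,N^\kappa(4n^C)^{-\kappa/p}\ge d\cdot n^{\kappa-o(1)}.$$
The claim follows because $p\le d$. ∎

## 6 Binary Classification

### 6.1 Softmax Attention

**Lemma 6.1.** *Let $c_0\in\mathbb R$ and $B(\rho-b)>1$. Give key $j$ the value $1$ and the score $(c_0+B\langle q_i,k_j\rangle)\log n$. Add a sink key with value $0$ and score $(c_0+\frac{1+Bb+B\rho}2)\log n$. If $\mathsf{Att}_i$ is the softmax average of the values, then $F_{\exp}:=\sum_i\phi(\mathsf{Att}_i-1/2)$ is correct.*

*Proof.* Let $\gamma:=(B(\rho-b)-1)/2>0$. On $\mathcal D_0$, the $n$ keys together have at most $n^{-\gamma}$ times the weight of the sink, in every row. On $\mathcal D_1$, the outlier alone has at least $n^\gamma$ times the weight of the sink, in its row. ∎

### 6.2 Linear Attention

**Lemma 6.2.** *For every fixed $\epsilon>0$, there are maps $\varphi_0,\psi_0$ from the unit ball to $\mathbb R^r$, with $r=O(dn^{\kappa+\epsilon})$, such that $K(q,k):=\langle\varphi_0(q),\psi_0(k)\rangle+2$ satisfies*

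- *$0\le K(q,k)\le4$ if $\langle q,k\rangle\in[a,b]$;*
- *$K(q,k)\ge5n$ if $\langle q,k\rangle\ge\rho$.*

*Proof.* Fix $\theta\in(0,1)$ with $\kappa':=\kappa(\theta a,\theta b,\theta\rho)<\kappa+\epsilon$. Apply Part 2 of Lemma 4.1 to these scaled parameters, writing $I$ for their integral. Use the least admissible $\lambda$ with $e^{\lambda I(\theta\rho)}\ge10n$. Then $e^{\lambda I(1)}=O(n^{\kappa'/2})$.

Put $P(z):=G(\theta z)=\sum_jc_jz^j$. We have $|P|\le1$ on $[a,b]$ and $P\ge5n$ on $[\rho,1]$. Cauchy's estimate gives $|c_j|\le\theta^je^{\lambda I(1)}$. So both $W:=\sum_j|c_j|$ and the Lipschitz constant of $P$ on $[-1,1]$ are $O(n^{\kappa'/2})$.

The vectors
$$\bigoplus_j\operatorname{sign}(c_j)\sqrt{|c_j|}\,q^{\otimes j}\qquad\text{and}\qquad\bigoplus_j\sqrt{|c_j|}\,k^{\otimes j}$$
have squared norm at most $W$ and inner product $P(\langle q,k\rangle)$.

Round $q$ and $k$ to a net of the unit ball, fine enough that $P(\langle q,k\rangle)$ changes by at most $1/2$. A net of size $n^{O(d)}$ suffices. Apply Fact 3.2 to the vectors above at the net points. This gives maps of dimension $O(n^{\kappa'}d\log n)$ with $|\langle\varphi_0(q),\psi_0(k)\rangle-P(\langle q,k\rangle)|\le1$ everywhere. ∎

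**Lemma 6.3.** *For every fixed $\epsilon>0$, each of the three models contains a correct network with scalar attention output, one ReLU unit per query, and $s=O(dn^{\kappa+\epsilon})$.*

*Proof.* Take $\psi:=(\psi_0(k),1)$ and $Z_i:=\sum_jK(q_i,k_j)$. Both $Z_i$ and $Z_i+4n$ are linear in $S$. Let $\mathsf{Att}_i:=Z_i/(Z_i+4n)$, and use the threshold $1/2$. A row without an outlier has $0\le Z_i\le4n$. The row with the outlier has $Z_i\ge5n$. ∎

## 7 Main Results

**Theorem 7.1.** *Suppose that*

- *$-1\le a<0<b<\rho\le1$ and $L\ge1$ are fixed;*
- *$\omega(\log n)\le d\le\mathrm{poly}(n)$ and $1\le m\le n^{o(1)}$.*

*Then the least state size of a correct network is $d\cdot n^{\kappa+o(1)}$ in each of the following models.*

- **Part 1.** *Linear self-attention (Definition 3.4), provided $a^2\le b$.*
- **Part 2.** *Linear cross-attention of either type (Definition 3.5).*

*Proof.* Lemma 6.3 gives the upper bounds. For the lower bounds, fix $\theta\in(0,1)$. Call a family of at most $n^2$ kernels *amplifying* if:

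1. each member $E$ has rank at most $s+1$;
2. each member has $\Pr_z[|E|>1]\le e^{-\Omega(d)}$, uniformly for $z\in[\theta a,\theta b]$;
3. for some $N\ge n^{1-o(1)}$, every pair $q,k\in\mathcal C$ with $\langle q,k\rangle\ge\rho$ has $|E(q,k)|\ge N$ for some member $E$.

Lemmas A.1 and B.1 show that every correct network yields an amplifying family.

We have $\Pr_\rho[\langle q,k\rangle\ge\rho]\ge1/3$, by the central limit theorem if $\rho<1$ and trivially if $\rho=1$. So some member has $\Pr_\rho[|E|\ge N]\ge1/(3n^2)$. Theorem 5.2 gives
$$s+1\ge d\cdot n^{\kappa(\theta a,\theta b,\rho)-o(1)}.$$
Now let $\theta\to1$ and use the continuity of $\kappa$. ∎

When $(1-\rho)d/2$ is an integer, the lower bounds hold even if the outlier is promised to equal $\rho$ exactly. The reductions then give property 3 for those pairs, and they have probability at least $1/(d+1)$ under $\Pr_\rho$.

The linear head of [DSYZ23] has $s=d(d+1)$ and $d\le n$. So under the hypotheses of Part 1, no choice of its weights with positive normalizers is correct.

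**Corollary 7.2.**

- **Part 1.** *If $a=-1$, then $\kappa=\pi/\big(2\arctan\sqrt{(\rho-b)/(1-\rho b)}\big)$.*
- **Part 2.** *Let $B\ge2.8$, $b=-a=0.2/B$ and $\rho=2.8/B$. With $c_0=1.2$, Lemma 6.1 has background scores in $[\log n,1.4\log n]$ and outlier score at least $4\log n$. Both parts of Theorem 7.1 apply, and*
$$\kappa_0\le\kappa\le1.003\,\kappa_0,\qquad\text{where }\kappa_0:=\frac{2\operatorname{arccosh}(5B)}{\operatorname{arccosh}14}.$$

*Proof.* **Proof of Part 1.** Substitute $v=(x-b)/(1-bx)$. The integrand in (1) becomes $dv/((1+b)(1+v)\sqrt v)$, whose integral is $2\arctan(\sqrt v)/(1+b)$.

**Proof of Part 2.** The integrand is $(x^2-b^2)^{-1/2}(1-b^2x^2)^{-1/2}$. The first factor integrates to $\operatorname{arccosh}(y/b)$. The second is increasing and lies in $[1,1.003]$, because $b\le1/14$. ∎

## 8 Conclusion

For one layer with a narrow readout, the state needed to detect an outlier score is determined by the harmonic measure of the background window. No choice of features, weights or precision improves the exponent.

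Some limit on the readout is necessary. With positions and $m=n$, a state of size $nd+1$ can store and test each key separately. The exact trade-off for polynomial widths remains open.

Our lower bounds concern one network that is correct on every input, including inputs with repeated or zero tokens. They do not cover several attention layers, or random weights that need only succeed on each input separately. The feature maps in the upper bound are not explicit.

## Appendix

**Roadmap.** Appendix A builds amplifying families for self-attention, and Appendix B does so for cross-attention. The assumptions of Theorem 7.1 hold throughout, and $\theta\in(0,1)$ is fixed.

By Fact 3.1 there is $\delta=e^{-\Omega(d)}$ with the following property: an average of $d$ independent signs whose mean lies in $[\theta a,\theta b]$ falls outside $[a,b]$ with probability at most $\delta$.

To *normalize* a function on a finite set by $\sigma\ge0$ means the following. If $\sigma>0$, divide it by $\sigma$. If $\sigma=0$, scale it so that all its nonzero values have modulus at least $N$.

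## A Self-Attention

**Lemma A.1.** *If $a^2\le b$, every correct linear self-attention network yields an amplifying family with $N=\lfloor(n-2)/(2m)\rfloor$.*

*Proof.* We use *query tokens* $(q,0)$ and *key tokens* $(0,k)$ with $q,k\in\mathcal C$, together with the zero token. Two tokens are *compatible* unless they are $(q,0)$ and $(0,k)$ with $\langle q,k\rangle\notin[a,b]$. A list of pairwise compatible tokens lies in $\mathcal D_0$.

**Step 1: compatible tokens cannot activate a unit.** For a token $u$ and $l\in[m]$, put
$$f_{u,l}(x):=\langle U(u)^\top y_l-\tau w(u),\psi(x)\rangle,\qquad e_{u,l}(x):=f_{u,l}(x)+\frac{f_{u,l}(u)}{n-1}.$$
The denominators are positive. So unit $l$ at token $u$ is active exactly when $e_{u,l}$ has positive sum over the other $n-1$ tokens. Correctness on $(u,x,\dots,x)$ gives
$$e_{u,l}(x)\le0\quad\text{whenever $x$ is compatible with $u$.}\tag{2}$$

**Step 2: the scale of the background.** For $u\ne0$, let $T_z(u)$ be the law of a token of the opposite type whose vector is $z$-correlated with that of $u$. Put $\eta:=\delta^{1/3}$. Let $\sigma_{u,l}$ be the largest $\sigma$ such that
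$$\Pr_{x\sim T_z(u)}[e_{u,l}(x)\le-\sigma]\ge\eta\quad\text{for some }z\in[\theta a,\theta b].\tag{3}$$
It exists because $e_{u,l}$ takes finitely many values, and it is nonnegative by (2). Maximality and (2) give, for every $z\in[\theta a,\theta b]$,
$$\Pr_{x\sim T_z(u)}\big[|e_{u,l}(x)|>\sigma_{u,l}\big]\le\eta+\delta.\tag{4}$$

**Step 3: masking the outlier.** Fix $q,k\in\mathcal C$ with $\langle q,k\rangle\ge\rho$. For each $u\in\{(q,0),(0,k)\}$ and each $l$, independently draw a *masking token*. Draw it from a law $T_z(u)$ that witnesses (3) for $\sigma_{u,l}$, conditioned on the event in (3).

Before conditioning, a masking key and a masking query have an inner product that is an average of independent signs. Its mean is $zz'\langle q,k\rangle$ for some $z,z'\in[\theta a,\theta b]$. This mean lies in $[\theta a,\theta b]$ because $a^2\le b$. The inner product of a masking token with its own $u$ is also such an average, with mean $z$.

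Conditioning increases the probability of an event involving at most two masking tokens by a factor of at most $\eta^{-2}$. Hence some pair involving a masking token is incompatible with probability at most $(m^2+2m)\delta/\eta^2<1$. Fix a choice with no such pair.

Form an input from $(q,0)$, $(0,k)$, $N$ copies of each masking token, and zero tokens as padding. It lies in $\mathcal D_1$, so some unit $l$ is active at some token $u$. By (2), $u$ is one of $(q,0)$ and $(0,k)$. Let $u'$ be the other one. Applying (2) to the remaining tokens gives
$$e_{u,l}(u')>N\sigma_{u,l}.\tag{5}$$

**Step 4: the kernels.** Let $\hat e_{u,l}$ be $e_{u,l}$ normalized by $\sigma_{u,l}$. Consider the $2m$ kernels $\hat e_{(q,0),l}((0,k))$ and $\hat e_{(0,k),l}((q,0))$. Each has rank at most $s+1$, since $\hat e_{u,l}$ is an affine function of $\psi$. Property 2 follows from (4), and property 3 follows from (5). ∎

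## B Cross-Attention

**Lemma B.1.** *Every correct linear cross-attention network of either type yields an amplifying family.*

Fix $q\in\mathcal C$ and use the queries $(q,0,\dots,0)$. Call $k\in\mathcal C$ a *background key* if $\langle q,k\rangle\in[a,b]$, and an *outlier* if $\langle q,k\rangle\ge\rho$.

Rows $2,\dots,n$ behave as they do when all queries are zero. That input lies in $\mathcal D_0$, so these rows contribute nothing. Row $1$ alone must therefore decide.

We will find a position $j(q)$ and functions $e_{q,1},\dots,e_{q,M}$ on $\mathcal C$, with $M\le n$ independent of $q$. They will be affine in the state contribution of a key at position $j(q)$, and will satisfy
$$|e_{q,l}|\le1\text{ on background keys},\qquad \max_l|e_{q,l}(k)|\ge N\text{ for every outlier }k.\tag{6}$$

This proves the lemma. Indeed, the kernels $E_{j,l}(q,k):=\mathbf 1[j(q)=j]\,e_{q,l}(k)$ have rank at most $s+1$. They satisfy $\Pr_z[|E_{j,l}|>1]\le\delta$ for $z\in[\theta a,\theta b]$, and they have property 3.

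### B.1 Proof for the Positional Type

A *test* asks whether $f>0$, where $f=\sum_jf_j(k_j)$ is a linear function of $S$. The decision of row $1$ is determined by $L+2$ rounds of $m$ tests, each round depending only on earlier outcomes:

- The first round finds the sign of the denominator.
- The next $L$ rounds find the active units of each hidden layer.
- The last round finds the sign of the output.

These are linear tests because, once earlier outcomes are known, each pre-activation is a linear function of $S$ divided by the denominator. We pad short rounds with $f=0$.

Let $\operatorname{osc}_j(f)$ be the maximum of $f_j$ minus its minimum, over background keys. Put $n_\nu:=\lfloor n/(8m^2)^\nu\rfloor$ and $N:=n_{L+2}=n^{1-o(1)}$.

**Claim B.2.** *For $0\le\nu\le L+2$, one can fix background keys outside a set $J_\nu$ of $n_\nu$ positions so that the following holds. On all completions by background keys, each test $f$ of the first $\nu$ rounds has a constant outcome and satisfies $|f|\ge n_\nu\operatorname{osc}_j(f)$ for all $j\in J_\nu$.*

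*Proof.* Take $J_0=[n]$. Given $J_\nu$, the tests $f^1,\dots,f^m$ of the next round are determined. Put $h:=\lfloor n_\nu/(2m)\rfloor$. For $l=1,\dots,m$ in turn, let block $l$ consist of the $h$ unused positions of $J_\nu$ with the largest $\operatorname{osc}_j(f^l)$.

Choose $J_{\nu+1}$ among the leftover positions, and let $\sigma_l:=\max_{j\in J_{\nu+1}}\operatorname{osc}_j(f^l)$. Every position in block $l$ has oscillation at least $\sigma_l$. Fill the leftover positions with arbitrary background keys.

Draw $c_1,\dots,c_m$ independently and uniformly from $\{0,\dots,h\}$. In block $l$, give the first $c_l$ positions a background key that maximizes $f^l_j$. Give the other positions one that minimizes it.

With the other blocks fixed, $f^l$ increases with $c_l$ in steps of at least $\sigma_l$. Therefore
$$\Pr\big[|f^l|<2n_{\nu+1}\sigma_l\big]\le\frac{4n_{\nu+1}}{h+1}<\frac1m.$$
So some choice has $|f^l|\ge2n_{\nu+1}\sigma_l$ for all $l$. Fix it outside $J_{\nu+1}$.

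Changing the background keys in $J_{\nu+1}$ moves $f^l$ by at most $n_{\nu+1}\sigma_l$. This preserves its outcome and leaves $|f^l|\ge n_{\nu+1}\sigma_l$. The conditions on earlier rounds are inherited. ∎

Take any completion $(k_1^0,\dots,k_n^0)$ for $\nu=L+2$, and any $j=j(q)\in J_{L+2}$. For each of the $M=m(L+2)$ tests $f$ performed on this input, normalize $f_j(k)-f_j(k_j^0)$ by $\operatorname{osc}_j(f)$. These are the functions $e_{q,l}$, and they are bounded by $1$ on background keys.

Replacing $k_j^0$ by an outlier $k$ changes the decision, so it changes the outcome of one of these tests. For that test, $f_j(k)-f_j(k_j^0)$ is nonzero and has modulus at least $N\operatorname{osc}_j(f)$. This proves (6). ∎

### B.2 Proof for the Multi-Head Type

Positions play no role here, so take $j(q)=1$. The numerators and denominators of row $1$ form a vector $Y=\sum_jv(k_j)\in\mathbb R^{2t}$, where $v(k)$ is linear in $\psi(k)$.

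Multiply each pre-activation by the squared product of the denominators. This shows that the decision is determined by $L+1$ rounds of at most $m$ tests of the form $P(Y)>0$, with $\deg P\le2m$.

Fix a background key $k^0$. Apply Fact 3.3 to the vectors $v(k)-v(k^0)$ over background keys $k$. This gives a basis of their span, coming from keys $k^1,\dots,k^{r}$ with $r\le2m$. Extend it to a basis of $\mathbb R^{2t}$, and let $e_l(k)$ be the $l$-th coordinate of $v(k)-v(k^0)$. On background keys, $|e_l|\le1$ for $l\le r$ and $e_l=0$ for $l>r$.

For $c\in\mathbb R^r$, put
$$Y(c):=nv(k^0)+\sum_{l\le r}c_l\big(v(k^l)-v(k^0)\big).$$
Every integer point of the cube $[0,(n-1)/(2m)]^r$ comes from an input in $\mathcal D_0$ that contains $k^0$.

We shrink this cube once per round. Suppose that earlier outcomes are constant on a cube of side $\ell$. Let $\Pi$ be the product of those polynomials $P(Y(c))$ of the next round that are not identically zero in $c$. Then $\deg\Pi\le D:=2m^2$.

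Markov's inequality says that a univariate polynomial of degree at most $D$ on an interval of length $\ell$ has derivative at most $2D^2/\ell$ times its maximum modulus. Apply it in each coordinate. It follows that $\Pi$ has no zero on a subcube of side $\ell/(8mD^2)$ that contains a maximizer of $|\Pi|$. All outcomes of the round are constant on that subcube.

After the last round, all outcomes are constant on a cube of side
$$\ell_*=\frac{n-1}{2m(32m^5)^{L+1}}=n^{1-o(1)}.$$
Put $N:=(\ell_*-1)/2$, and take an integer point nearest to the center. In the corresponding input, replace one copy of $k^0$ by an outlier $k$.

The decision changes, so the new $Y$ is not $Y(c)$ for any $c$ in the final cube. Hence either $|e_l(k)|\ge N$ for some $l\le r$, or $e_l(k)\ne0$ for some $l>r$. Normalizing the functions with $l>r$ by $0$ gives (6), with $M=2t$. ∎
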